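# How Often Must Each Bit Be Loaded? Optimal Precision Schedules for Learning with Coarse Feature Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scaled Rounding cuts disk I/O by loading feature values at a low precision, which stays fixed throughout training. We ask how many bits per value must be loaded in total if every epoch may choose its own precision. For ridge regression to $L$ bits of accuracy, with bounded conditioning and scaling, high dimension and subquadratic memory, the answer is $(1+o(1))L\log_2L$. The lower bound holds for every learning algorithm, and we also determine the dependence on conditioning and scaling up to a constant factor. The precision has to oscillate: every monotone schedule loads $\Omega(L^2)$ bits per value. The upper bound extends to logistic regression, but no comparable saving is possible for the squared hinge loss.

**Keywords:** large scale learning, data compression, mixed precision, lower bounds

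## 1. Introduction

A learner whose data set does not fit in memory reads it from disk once per epoch. To shorten these reads, Takamatsu and Guestrin (2014) proposed *Scaled Rounding*, which stores a feature vector as one real scale and a vector of $b$-bit integers. They bounded the resulting error by a quantity exponentially small in $b$.

Higher accuracy raises the loading cost twice. To obtain $L$ correct bits, a linearly convergent learner uses on the order of $L$ bits per value and $L$ epochs, and so loads on the order of $L^2$ bits per value. It is not clear that the last bit of a value is needed as often as the first. One could keep copies of the data set at several precisions and choose one for each epoch. We call the sequence of chosen precisions the *schedule*, and its sum the *cost*. What is the smallest possible cost, and which schedules can attain it?

We answer these questions through a combinatorial constraint on schedules. Roughly, for every way of writing $L=k_1+\dots+k_M$, a successful learner must run an epoch with at least $k_1$ bits, a later one with at least $k_2$ bits, and so on. The cheapest such schedules look like the marks of a ruler: $1,2,1,4,1,2,1,8,\dots$

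Our contributions are the following.

- We give a learner for ridge regression with cost $L\log_2L+O(\beta\sqrt\kappa L)$. Here $\kappa$ bounds the conditioning and $\beta$ counts the leading bits lost to scaling. (See Section 3)
- We prove that every learner with subquadratic memory has cost $\Omega(L\log L+\beta\sqrt\kappa L)$, and that the constant in $L\log_2L$ is exact. This is the main result. (See Section 4.1)
- We show that monotone schedules cost $\Omega(L^2)$, and that schedules with $r$ distinct precisions cost $\Omega(L^{1+1/r})$. (See Section 4.2)
- We extend the upper bound to logistic regression, and prove that the squared hinge loss in dimension $p$ requires cost $\Omega(L^2/\log p)$. (See Section 5)

## 2. Related Work

ZipML (Zhang et al. (2017)) trains on randomly rounded feature vectors. MLWeaving (Wang et al. (2019)) is the system closest to our setting: its memory layout lets each epoch choose a precision, and it raises the precision during training. HALP (De Sa et al. (2018)) alternates between two precisions, and Carson and Higham (2018) refine solutions of linear systems with three. Inexact Krylov methods (Simoncini and Szyld (2003)) lower the accuracy as they converge. These works analyze particular algorithms. Section 4.2 shows that, for loading rounded data, each of these kinds of schedule is polynomially more expensive than the optimum.

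Our learner combines two existing ideas. Its outer recursion is the binary cascade refinement of Kiełbasiński (1981). Its inner solver is a form of gradient sliding (Lan (2016)), essentially the multilevel method of Kovalev and Borodich (2024) applied to skew operators. We adapt it to work without storing a number for each feature vector.

Known lower bounds count other resources. Dereziński et al. (2026) show that positive definite systems need $\Omega(\sqrt\kappa\log(1/\epsilon))$ exact matrix–vector products. Dagan et al. (2019) bound the memory of streaming regression, and Sharan et al. (2019) trade memory against samples. We know of no earlier lower bound on the precisions that successive epochs must use.

Our proof follows the round-by-round approach to pointer chasing (Nisan and Wigderson (1993)), with rotations in place of pointers. Its final combinatorial step is due to Albert et al. (2018), who used it for layered permutations.

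## 3. Loading with a Varying Precision

Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean or spectral norm. Scaled Rounding with $b\ge1$ bits replaces a feature vector $x$ by $su$, where
$$s=\frac{\|x\|_\infty}{2^b-1},\qquad u_j=\operatorname{sign}(x_j)\left\lfloor \frac{|x_j|}s+\frac12\right\rfloor .$$
Each value changes by at most $2^{-b}\|x\|_\infty$. Let $X_b$ be the result of rounding every row of $X\in\mathbb R^{n\times p}$.

After absorbing $n$ and the regularization parameter $\lambda$ by rescaling, ridge regression minimizes
$$F(w)=\tfrac12\|Xw-y\|^2+\tfrac12\|w\|^2 .$$
Write $H=I+X^TX$, $H_b=I+X_b^TX_b$ and $\|v\|_H^2=v^THv$. The minimizer is $w^*=H^{-1}X^Ty$, and $F(w)-F(w^*)=\frac12\|w-w^*\|_H^2$.

**Assumptions 1** *For a real $\kappa\ge1$ and an integer $\beta\ge1$:*

1. *$\|y\|\le1$, $\|X\|^2\le\kappa$, and $\log n\le p^{1/4}$.*
2. *$\|X-X_b\|\le2^{\beta-b}\sqrt\kappa$ for all $b\ge\beta$.*

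The bound on $n$ only serves to keep accumulators short. The second condition always holds with $\beta=\lceil\log p\rceil$, since $\|X-X_b\|^2\le p4^{-b}\|X\|_F^2\le p^24^{-b}\kappa$. If the original vectors have at most $d$ non-zero values, each bounded by $R$, one can instead take $\beta=1$ and $\kappa=\max(1,dR^2/\lambda)$.

With $h=\beta+\lceil\log\kappa\rceil+2$, the assumptions give
$$\|H-H_b\|\le3\kappa2^{\beta-b}\le2^{h-b}\qquad(b\ge h).\tag{1}$$
One epoch at precision $b$ computes a product with $H_b$. Algorithm 1 uses such products to approximate $H^{-1}r$ to $\ell$ bits.

---
**Algorithm 1** Cascade$(r,\ell)$

1. If $\ell\le2$, return Base$(r)$.
2. $w\leftarrow$ Cascade$(r,\lfloor\ell/2\rfloor+1)$.
3. $r'\leftarrow r-H_{\ell+h+2}\,w$.
4. Return $w+{}$Cascade$(r',\lfloor\ell/2\rfloor+1)$.
---

The base solver splits the data into layers and loads the finer layers less often. Let $J$ be the least integer with $2^J\beta\ge h+4$. Put $D_0=X_\beta$ and $D_j=X_{2^j\beta}-X_{2^{j-1}\beta}$ for $1\le j\le J$, and let
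$$A_j=\begin{pmatrix}0&D_j^T\\-D_j&0\end{pmatrix},\qquad a_0=2\sqrt\kappa,\qquad a_j=4\sqrt\kappa\,2^{-2^{j-1}}\quad(j\ge1).$$
Assumptions 1 give $\|A_j\|\le a_j$. The vectors in Algorithm 2 lie in $\mathbb R^p\times\mathbb R^n$. Their second parts are stored implicitly, as described in the proof of Lemma 2.

---
**Algorithm 2** Base$(r)$

1. Let $T_0$ be the least multiple of $4^J$ with $T_0\ge1000\sqrt\kappa$. Set $c_0=\dots=c_J=0$.
2. For $t=1,\dots,T_0$:
   - $z_t\leftarrow\big((r,0)+\sum_j(a_jc_j-A_jc_j)\big)/\big(1+\sum_ja_j\big)$.
   - For each $j$ such that $4^j$ divides $t$, let $\bar z$ be the mean of the last $4^j$ iterates. Set $c_j\leftarrow\bar z+A_j(c_j-\bar z)/a_j$ and recompute $A_jc_j$.
3. Return the $\mathbb R^p$ part of the mean of all iterates.
---

## 4. Theoretical Analysis of the Loading Cost

Fix $\delta\in(0,1/2]$. A *learner* works in epochs. Before each epoch it chooses a precision $b$, possibly adaptively and at random. It then reads the triples $(s_i,u_i,y_i)$ of all rounded rows in their stored order. Between rows it keeps at most $p^{2-\delta}$ bits. Computation, random bits, and the row and epoch counters are free.

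On every data set satisfying Assumptions 1, the learner must output $w$ with
$$F(w)-F(w^*)\le4^{-L}$$
with probability at least $2/3$. Its *cost* is the worst-case sum of its precisions. Throughout, $L$ is a sufficiently large integer, and $C$ denotes a sufficiently large constant depending only on $\delta$.

### 4.1. The Optimal Cost

The first two lemmas analyze the algorithms. All lemmas are proved in the Appendix.

**Lemma 2** *Algorithm 2 has cost $O(\beta\sqrt\kappa)$, stores $O(J^2)$ vectors in $\mathbb R^p$, and returns $w$ with $\|w-H^{-1}r\|_H\le\frac14\|r\|_{H^{-1}}$.*

**Lemma 3** *Let $H\succeq I$ and $H_b$ be any matrices with $\|H-H_b\|\le 2^{h-b}$ for $b\ge h$. Suppose a product with $H_b$ costs $b$, and Base has the accuracy in Lemma 2 at cost $c$. Then Algorithm 1 returns $w$ with $\|w-H^{-1}r\|_H\le2^{-\ell}\|r\|_{H^{-1}}$ at cost $\ell\log\ell+O((h+c)\ell)$.*

For the lower bound, consider players who hold independent Haar random matrices in $SO(q)$. They run a deterministic protocol that writes at most $\Gamma$ bits on a shared board. The board determines who speaks next and when to stop.

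Single out players $1,\dots,M$, with matrices $O_1,\dots,O_M$, and put $\xi_0=e_1$ and $\xi_j=O_j\xi_{j-1}$. Say that $j$ is *reached* if the sequence of speakers has $1,\dots,j$ as a subsequence.

**Lemma 4** *For every unit vector $\omega$ determined by the final board,*
$$\mathbb E\big[\langle\omega,\xi_j\rangle^2\,\mathbf 1\{j\text{ is not reached}\}\big]=O\big(j^2\sqrt{\Gamma+1}/q\big).$$

We place these rotations in feature values that Scaled Rounding erases below chosen precisions. This forces the learner to use those precisions in a prescribed order.

A *pattern* is a sequence $(k_1,\dots,k_M)$ of positive integers. A schedule $(b_t)$ *contains* it if there are $t_1<\dots<t_M$ with $b_{t_j}\ge k_j$ for all $j$.

**Lemma 5** *Let $\mathcal P$ be one of the following:*

*(a) a set of patterns, each satisfying $\sum_j(k_j+5)\le L-4-\frac12\log|\mathcal P|$;*

*(b) the single pattern $(\beta,\dots,\beta)$ of length $\lceil\sqrt\kappa L/17\rceil$.*

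*Let $W$ be the total length of the patterns, and suppose $p\ge(2^\beta\kappa LWT)^C$. There is a random data set with the following property. For every learner using at most $T$ epochs, with probability at least $1/2$, Assumptions 1 hold and the schedule contains every pattern in $\mathcal P$.*

**Lemma 6** (Albert et al. (2018)) *A sequence of non-negative integers that contains every pattern with sum $m$ has sum at least $(m+1)\log(m+1)-m$.*

We can now state the main theorem.

**Theorem 7** *If $p\ge(2^\beta\kappa L)^C$, the smallest cost of a learner is*
$$\Theta\big(L\log L+\beta\sqrt\kappa\,L\big).$$
*If also $p\ge2^{CL/\log L}$, it lies between*
$$L\log L-O(L\log\log L)\qquad\text{and}\qquad L\log L+O(\beta\sqrt\kappa\,L).$$

**Proof** *Upper bound.* Compute $r=X_{L+h+1}^Ty$ and return Cascade$(r,L+1)$. We have $\|r-X^Ty\|\le2^{-L-3}$ and $\|X^Ty\|_{H^{-1}}\le1$. Lemmas 2 and 3 give the stated cost and $\|w-w^*\|_H\le\frac{11}{16}2^{-L}$.

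The learner stores $O(J^2+\log L)$ vectors. It takes $\mathrm{poly}(\kappa,L)$ steps, each affine in these vectors with Lipschitz constant $\mathrm{poly}(\kappa,L)$. Within an epoch only accumulators change. Hence $\mathrm{poly}(\kappa,L)+O(\log(np))$ bits per number keep the additional error below $2^{-L-2}$ in the $H$-norm. The memory is at most $p^{3/2}$ bits.

*Lower bound.* We may assume that there are at most $T=2(\beta\kappa L)^2$ epochs, since otherwise the cost already exceeds all the claimed bounds. Lemma 5(b) gives cost at least $\beta\sqrt\kappa L/17$.

Next apply Lemma 5(a) to the patterns $(k,\dots,k)$ of length $\lfloor L/(2k+10)\rfloor$, for $1\le k\le L/4$. Let $N_k$ be the number of epochs with precision at least $k$. With probability at least $1/2$,
$$N_k\ge\frac L{4k+20}\qquad\text{for all }1\le k\le L/4.\tag{2}$$
The cost of such a run is $\sum_kN_k=\Omega(L\log L)$.

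For the exact constant, put $G=\lceil\log L\rceil+5$ and $m=\lfloor(L-4)/(G+1)\rfloor$. For each of the $2^{m-1}$ patterns $(i_1,\dots,i_M)$ with sum $m$, put $(Gi_1-5,\dots,Gi_M-5)$ in $\mathcal P$. Lemma 5(a) applies with $W\le m2^m$.

If $(b_t)$ contains all of $\mathcal P$, then $b_t'=\lfloor(b_t+5)/G\rfloor$ contains every pattern with sum $m$. Since $b_t\ge(G-5)b_t'$, Lemma 6 gives
$$\sum_tb_t\ge(G-5)(m\log m-m)=L\log L-O(L\log\log L).\qquad\blacksquare$$

Eq. (2) answers the question in the title: the $k$-th bit must be loaded on the order of $L/k$ times. For bounded $\kappa$ and $\beta$, Algorithm 1 meets this bound for all these $k$ at once.

If only $\kappa$ is prescribed and $p\ge(\kappa L)^C$, the optimal cost is $\Theta(\sqrt\kappa L\log p)$. The upper bound uses $\beta=\lceil\log p\rceil$, and the lower bound takes $\beta$ to be a small multiple of $\log p$.

### 4.2. Comparison with Fixed and Monotone Schedules

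The usual kinds of schedule cannot attain Theorem 7, whatever computation accompanies them.

**Corollary 8** *Suppose $p\ge(2^\beta\kappa L)^C$. A learner has cost*

1. *$\Omega((\beta+L)\sqrt\kappa L)$ if it uses one precision, fixed in advance;*
2. *$\Omega(L^2)$ if each of its schedules is non-decreasing or non-increasing;*
3. *$\Omega(L^{1+1/r})$ if each of its schedules has at most $r$ distinct precisions.*

**Proof** As before, assume at most $2(\beta\kappa L)^2$ epochs. A fixed precision must be at least $\lfloor L/4\rfloor$ by Eq. (2). By Lemma 5(b), it must also be at least $\beta$ and be used $\sqrt\kappa L/17$ times.

For the second claim, apply Lemma 5(a) to $(k,1,\dots,1)$ and $(1,\dots,1,k)$, with $k=\lfloor L/4\rfloor$ and $\lfloor L/24\rfloor$ ones. A monotone schedule containing both has at least $L/24$ entries of size at least $k$.

For the third, take a run satisfying Eq. (2). Let its distinct precisions be $v_1<v_2<\cdots$, and put $v_0=0$. Whenever $v_i+1\le L/4$, the cost is at least
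$$v_{i+1}N_{v_i+1}=\Omega\Big(L\,\frac{v_{i+1}+1}{v_i+1}\Big).$$
There are at most $r$ of these ratios, and their product exceeds $L/4$. One of them is therefore at least $(L/4)^{1/r}$. ■

## 5. Other Loss Functions

We now keep the loading model and the target error $4^{-L}$, and minimize
$$F(w)=\frac1n\sum_if(y_ix_i^Tw)+\frac\lambda2\|w\|^2,\qquad y_i=\pm1 .$$
Each $x_i$ has at most $d$ non-zero values, each bounded by $R$. Both results below are proved in the Appendix.

**Corollary 9** *For the logistic loss with $dR^2/\lambda=O(1)$ and $p\ge L^C$, cost $L\log L+O(L)$ suffices.*

The proof uses the Lipschitz continuity of $f''$. Strong convexity and a Lipschitz gradient, which Takamatsu and Guestrin (2014) assume, are not enough.

**Theorem 10** *Let $f(t)=\frac12(1-t)_+^2$, $d=3$, $R=1$ and $\lambda=1/32$. If $L^C\le p\le2^{L/4}$, every learner has cost $\Omega(L^2/\log p)$.*

Gradient descent at one fixed precision solves this problem at cost $O(L^2)$. Thus, in dimension polynomial in $L$, no schedule improves on a fixed precision by more than a factor $O(\log L)$.

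## 6. Conclusions

We determined the total number of bits per value needed to train ridge regression from Scaled Rounding. The cost is $(1+o(1))L\log_2L$ for bounded $\kappa$ and $\beta$ in high dimension, and attaining it requires many precisions in a non-monotone order. For the squared hinge loss, a fixed precision is already close to optimal.

The lower bounds concern complete sequential epochs and worst-case data in a worst-case order. They do not cover random access or other encodings. The results are asymptotic, and we have not measured running times.

## Appendix

**Proof of Lemma 2** *Accuracy.* Let $\tilde X=X_{2^J\beta}$, $\tilde H=H_{2^J\beta}$, $\tilde w=\tilde H^{-1}r$ and $A=\sum_jA_j$. The solution of $(I+A)z=(r,0)$ is $z^*=(\tilde w,\tilde X\tilde w)$, and $\|z^*\|=\|\tilde w\|_{\tilde H}$.

Subtract $z^*$ from every $z_t$ and $c_j$. The recursion keeps its form, now with $r=0$ and each $c_j$ starting at $-z^*$. With $f_{j,t}=A_jc_j+a_j(z_t-c_j)$, it reads
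$$z_t+\sum_jf_{j,t}=0.\tag{3}$$
Consider a block of $4^j$ steps with mean $\bar z$, at whose end $c_j$ changes from $c$ to $c^+$. The mean of $f_{j,t}$ over the block is $A_j\bar z+a_j(c^+-c)$, and $f_{j,t}$ differs from this mean by $a_j(z_t-\bar z)$. Put $\theta_j=4^ja_j$. Since $A_j$ is skew and $\|c^+-\bar z\|\le\|c-\bar z\|$,
$$\sum_{t\text{ in the block}}\langle f_{j,t},z_t\rangle\ge\theta_j\langle c^+-c,\bar z\rangle\ge\frac{\theta_j}2\big(\|c^+\|^2-\|c\|^2\big).$$
Take the inner product of Eq. (3) with $z_t$ and sum over $t$. The final values of the $c_j$ then satisfy $\sum_j\theta_j\|c_j\|^2\le\|z^*\|^2\sum_j\theta_j$.

Summing Eq. (3) itself gives $(I+A)\sum_tz_t=-\sum_j\theta_j(c_j+z^*)$. Because $\sum_j\theta_j\le47\sqrt\kappa$, Cauchy–Schwarz shows that the mean iterate $z=(\omega,\psi)$ has $\|(I+A)z\|\le\|z^*\|/10$. Moreover,
$$\|(I+A)z\|^2=\|z\|^2+\|Az\|^2\ge\|\omega\|_{\tilde H}^2 .$$
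So the output satisfies $\|w-\tilde w\|_{\tilde H}\le\|\tilde w\|_{\tilde H}/10$. Finally $\|H-\tilde H\|\le1/16$ and $H,\tilde H\succeq I$, whence
$$\|w-H^{-1}r\|_H\le\|w-\tilde w\|_H+\|(H-\tilde H)\tilde w\|\le\tfrac{16}{15}\big(\tfrac1{10}+\tfrac1{16}\big)\|r\|_{H^{-1}}\le\tfrac14\|r\|_{H^{-1}}.$$

*Implementation.* The ratio $g=(2^{2b}-1)/(2^b-1)$ is odd, so
$$\Big\lfloor\frac{\lfloor gt+1/2\rfloor}g+\frac12\Big\rfloor=\Big\lfloor t+\frac12\Big\rfloor .$$
Thus a row of $X_{2b}$ determines the same row of $X_b$. An epoch at precision $2^j\beta$ therefore supplies the rows of $D_0,\dots,D_j$.

Represent $\psi=\sum_iD_iv_i$ by the vectors $v_i$ and $g_j=\sum_{i>j}D_j^TD_iv_i$, all in $\mathbb R^p$. Linear combinations need no data. We have
$$A_j(\omega,\psi)=\Big(g_j+D_j^T\sum_{i\le j}D_iv_i,\;-D_j\omega\Big).$$
The second part is represented by $v_j=-\omega$ and $g_i=-D_i^TD_j\omega$ for $i<j$, with all other vectors zero. The required products are sums over rows of $D_0,\dots,D_j$, so one epoch at precision $2^j\beta$ computes them.

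The means are kept as running sums. The total cost is at most $\sum_j2\cdot2^j\beta\,T_0/4^j\le4\beta T_0$. Since $2^J=O(1+\log\kappa)$, we have $T_0=O(\sqrt\kappa)$. ■

**Proof of Lemma 3** We use induction on $\ell\ge3$, with $\|r\|_{H^{-1}}=1$. Let $e=2^{-\lfloor\ell/2\rfloor-1}\le1/4$. The first recursive call gives $\|w\|\le5/4$, so $\Delta=\|(H-H_{\ell+h+2})w\|\le\frac542^{-\ell-2}$. Also $\|r'\|_{H^{-1}}\le e+\Delta$. The final error is at most
$$e(e+\Delta)+\Delta\le2^{-\ell-1}+\tfrac{25}{16}2^{-\ell-2}\le2^{-\ell}.$$

At depth $i$ there are $2^i$ calls, with parameter $2+\lfloor(\ell-2)/2^i\rfloor$. Their epochs cost at most $\ell+2^i(h+4)$ in total. There are at most $1+\log\ell$ non-terminal depths and at most $2\ell$ calls to Base. ■

**Proof of Lemma 4** We use concentration on $SO(q)$ (Meckes (2019), Theorem 5.17). If $U$ is Haar distributed and $\phi$ is $\Lambda$-Lipschitz in the Frobenius norm, then
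$$\Pr\big(\phi(U)\ge\mathbb E\phi(U)+t\big)\le\exp\big(-(q-2)t^2/(24\Lambda^2)\big).$$
Let $r=\lceil\sqrt{\Gamma+1}\rceil$. We may assume $q>\max(r,3)$, as otherwise the claim is trivial.

Let $\Pi_j$ be the board just before the bit by which $j$ becomes reached, or the final board if this never happens. Let $\mathcal G_j$ be generated by $\Pi_j,O_1,\dots,O_{j-1}$. Define
$$\epsilon_j=\sup_V\big(\mathbb E\|V\xi_j\|^2\big)^{1/2},$$
where $V$ ranges over $\mathcal G_j$-measurable orthogonal projections of rank at most $r$. Since $\Pi_1$ is independent of $O_1$, we have $\epsilon_1\le\sqrt{r/q}$. We show that $\epsilon_{j+1}\le\epsilon_j+O(\sqrt{r/q})$.

Fix a $\mathcal G_{j+1}$-measurable $V$ and write $O=O_{j+1}$. The inputs that produce a given value of $\Pi_j$ form a product set. Hence, given $\mathcal G_j$, the matrix $O$ is independent of all the other matrices. Player $j+1$ is silent between $\Pi_j$ and $\Pi_{j+1}$. Therefore $O$ is also conditionally independent of $(V,\xi_j)$.

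Let $Q$ project onto the top $r$ eigenvectors of $\mathbb E[\xi_j\xi_j^T\mid\mathcal G_j]$, and put $\xi'=(I-Q)\xi_j$. That matrix has trace one, so $\mathbb E[\xi'\xi'^T\mid\mathcal G_j]\preceq I/r$. For a deterministic matrix $U$, define
$$\phi(U)=\big(\mathbb E[\|VU\xi'\|^2\mid\mathcal G_j]\big)^{1/2}.$$
The triangle inequality and conditional independence give
$$\big(\mathbb E\|V\xi_{j+1}\|^2\big)^{1/2}\le\big(\mathbb E\|Q\xi_j\|^2\big)^{1/2}+\big(\mathbb E\phi(O)^2\big)^{1/2}\le\epsilon_j+\big(\mathbb E\phi(O)^2\big)^{1/2}.$$

The function $\phi$ is $r^{-1/2}$-Lipschitz, and its mean square under Haar measure is at most $r/q$. By concentration, for a small absolute constant $c$, the function $\psi=cqr(\phi-\sqrt{r/q})_+^2$ satisfies $\int e^\psi\,dU\le2$.

The Gibbs variational inequality bounds $\mathbb E[\psi(O)\mid\mathcal G_j]$ by $\ln2$ plus the relative entropy of the conditional law of $O$ with respect to Haar measure. The mean of this relative entropy is the mutual information
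$$I(O;\Pi_j,O_1,\dots,O_{j-1})=I(O;\Pi_j\mid O_1,\dots,O_{j-1})\le(\Gamma+1)\ln2 .$$
Consequently
$$\big(\mathbb E\phi(O)^2\big)^{1/2}\le\sqrt{r/q}+\sqrt{(\Gamma+2)/(cqr)}=O(\sqrt{r/q}).$$
This proves $\epsilon_j=O(j\sqrt{r/q})$.

To finish, take $V=\omega\omega^T$ when $j$ is not reached and $V=0$ otherwise. This projection is determined by $\Pi_j$. ■

**Proof of Lemma 5** *Construction.* For each pattern we build a chain with nodes $0,\dots,M$, in which link $j$ joins nodes $j-1$ and $j$. The parameters are as follows.

- In case (a), $g=1/16$ and $\zeta_j=2^{-k_j}$.
- In case (b), $g=\kappa/16$ and $\zeta_j=1$. We extend the chain by $\lceil\sqrt\kappa\rceil-1$ further links, also with $k_j=\beta$.

Let $W$ now denote the number of links. This at most doubles it.

Put $B=\sqrt{8\ln p}$, $K=\lceil\kappa B^2\rceil$ and $a^2=gB^2/K$. Each node has $q\times K$ features. Write $w_j$ for their weights, and $\bar w_j\in\mathbb R^q$ for the row sums of $w_j$ divided by $\sqrt K$. In case (b), each link also has $4^\beta$ *anchor* features.

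Let $q$ be the largest power of two with $2WqK+W4^\beta\le p$, so that $q\ge p/(8WK)$. Unused features are zero.

Each link has an independent Haar matrix $O_j\in SO(q)$ and $n_0$ rows with label zero. The rows are drawn independently as follows.

1. Choose a uniform row $v$ of a fixed $q\times q$ Hadamard matrix.
2. Draw arrays $u',u''\in\{\pm1\}^{q\times K}$ with independent entries. In row $i$ their means are $(O_j^Tv)_i/B$ and $v_i/B$ respectively, clipped to $[-1,1]$.
3. Put $-\zeta_ju'$ on node $j-1$ and $u''$ on node $j$. In case (b), also put $\pm2^\beta$ on one anchor, with uniform sign and position.
4. Multiply the row by $a/\sqrt{n_0}$.

We generate these choices from auxiliary random variables independent of the matrices, so that only $u'$ depends on $O_j$.

Each chain has one more row, with label $\eta=|\mathcal P|^{-1/2}$. It has $K$ equal non-zero values, chosen so that its prediction is $g^{1/4}\langle e_1,\bar w_0\rangle$. The links of each chain are stored in the order $M,M-1,\dots,1$.

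The values that involve $u'$ are $2^{-k_j}$ times the largest value of their row. They round to zero when $b<k_j$, and the scale does not depend on $O_j$. Thus *the rounded rows of link $j$ do not depend on $O_j$ when $b<k_j$.*

*The objective.* Each coordinate of $O_j^Tv$ exceeds $B$ in magnitude with probability at most $2e^{-B^2/2}$. So with probability at least $1-2/p$ no mean is clipped. Assume this.

Since $\mathbb Evv^T=I$, the expected contribution of link $j$ to $\|Xw\|^2$, given the matrices, is
$$g\|\bar w_j-\zeta_jO_j\bar w_{j-1}\|^2+\nu\big(\|w_j\|^2+\zeta_j^2\|w_{j-1}\|^2\big),\qquad\nu=\frac{g(B^2-1)}K\le\frac1{16}.$$
Anchors add $a^2\le1/16$ times their squared weights. Hence $\|\mathbb EX^TX\|\le4g+2\nu+\sqrt g\le5\kappa/8$.

Let $U_j$ be the matrix with rows $au'/\sqrt{n_0}$, so that $\|\mathbb EU_j^TU_j\|\le g+\nu$. By Chebyshev's inequality, some $n_0=\mathrm{poly}(p,2^L)$ ensures, with probability at least $0.95$, that $X^TX$ and all the $U_j^TU_j$ are within $2^{-L-1}$ of their expectations. Assume this too. The first part of Assumptions 1 then holds.

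For the second part, note that labeled rows and the largest values of every row are rounded exactly.

- In case (a), the error in link $j$ is $U_j$ times a scalar of magnitude at most $2^{-b}$. These blocks have disjoint rows and columns, and $\|U_j\|\le1$.
- In case (b), the error is a submatrix of $X$ times a scalar of magnitude at most $2^{\beta-b}$.

So Assumptions 1 hold in both cases.

Let $w^\circ$ minimize the expected objective. Then $\|w^\circ\|\le1$, and therefore $\|w^*-w^\circ\|\le2^{-L-1}$. After rotating node $j$ by $(O_j\cdots O_1)^{-1}$, the expected objective separates by coordinates. It follows that $\bar w_j^\circ=\gamma_j\xi_j$, where $\gamma$ minimizes
$$(g^{1/4}\gamma_0-\eta)^2+g\sum_j(\gamma_j-\zeta_j\gamma_{j-1})^2+\sum_j\mu_j\gamma_j^2,\qquad1\le\mu_j\le\tfrac98.\tag{4}$$
Taking absolute values cannot increase Eq. (4), so all $\gamma_j\ge0$.

*Simulation.* Fix the auxiliary variables and the learner's random bits, and stop the learner after $T$ epochs on every input. Give each link to a player.

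In an epoch with $b\ge k_j$, the player of link $j$ runs the learner through that link's rows and writes the resulting memory on the board. All other rows can be processed by everyone. This protocol writes $\Gamma\le WTp^{2-\delta}$ bits and determines the output $w$.

Within an epoch, the players of a chain speak in decreasing order. So node $j$ can be reached only if the schedule contains $(k_1,\dots,k_j)$.

Apply Lemma 4 to the direction of each $\bar w_j$, followed by Markov's inequality and a union bound. Except with probability $O(W^3\sqrt{\Gamma+1}/q)\le0.05$, that direction has squared inner product at most $1/2$ with $\xi_j$ at every unreached node. At these nodes $\|\bar w_j-\gamma_j\xi_j\|^2\ge\gamma_j^2/2$.

A successful output has $\|w-w^\circ\|\le(\sqrt2+\frac12)2^{-L}\le2^{1-L}$. Adding all failure probabilities, with probability at least $1/2$ we have
$$\sum_{\text{unreached nodes}}\gamma_j^2\le8\cdot4^{-L}.\tag{5}$$

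*Case (a).* The normal equations of Eq. (4) have diagonal entries at most 2 and non-positive off-diagonal entries. Hence $\gamma_0\ge\eta/4$ and $\gamma_j\ge2^{-k_j-5}\gamma_{j-1}$. The hypothesis gives $\gamma_M\ge4\cdot2^{-L}$. By Eq. (5), the last node of every chain is reached.

*Case (b).* Put $\theta=\sqrt{2/g}$. The normal equations give
$$\gamma_{M-1}\le(1+\theta^2)\gamma_M,\qquad\gamma_{j-1}+\gamma_{j+1}\le(2+\theta^2)\gamma_j\quad(0<j<M).$$
Since $2+\theta^2\le e^\theta+e^{-\theta}$, backward induction yields $\gamma_j\ge e^{-\theta}\gamma_{j-1}$. The equation at node 0 then gives $(\sqrt g+2+g\theta)\gamma_0\ge g^{1/4}$. Using $\sqrt g=\sqrt\kappa/4\ge1/4$, we obtain
$$\gamma_j^2\ge\frac{2^{-17j/\sqrt\kappa}}{32\sqrt\kappa}.$$
If the schedule misses the pattern, the last $\lceil\sqrt\kappa\rceil$ nodes are unreached. Their indices are at most $\sqrt\kappa(L/17+2)$. They contribute at least $2^{-L-39}$ to Eq. (5), a contradiction. ■

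**Proof of Lemma 6** We recall the argument, which is by induction on $m$. Let $\varphi(m)=(m+1)\log(m+1)-m$. The case $m=0$ is trivial.

Some entry, say at position $t$, is at least $m$. Let $i\le m-1$ be maximal such that the entries before $t$ contain every pattern with sum $i$. We claim that the entries after $t$ contain every pattern with sum $m-1-i$.

This is trivial if $i=m-1$. Otherwise some pattern $\pi$ with sum $i+1$ is not contained before $t$. For any $\pi'$ with sum $m-1-i$, the whole sequence contains the concatenation $\pi\pi'$. The part $\pi$ ends at or after $t$, so $\pi'$ lies after $t$.

By induction and convexity, the sum is at least
$$m+\varphi(i)+\varphi(m-1-i)\ge m+2\varphi\big(\tfrac{m-1}2\big)=\varphi(m).\qquad\blacksquare$$

**Proof of Corollary 9** Rescale so that $\lambda=1$, and let $F_b$ be the objective on the rounded data. Feature vectors have norm $O(1)$ and rounding error $O(2^{-b})$, and $\|w^*\|=O(1)$.

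The first three derivatives of the logistic loss are bounded. Hence all Hessians lie between $I$ and $O(1)I$ and are $O(1)$-Lipschitz. On any ball of constant radius about the origin, the gradients and Hessians of $F_b$ and $F$ differ by $O(2^{-b})$.

Suppose $\|w-w^*\|\le2^{-\ell}$. Compute $r=-\nabla F_{2\ell}(w)$, which has norm $O(2^{-\ell})$. Apply Lemma 3 with $H=\nabla^2F(w)$, $H_b=\nabla^2F_b(w)$ and $h=O(1)$. For Base, use a constant number of gradient steps on the linear system with matrix $H_{h+4}$.

The point $w+\text{Cascade}(r,\ell)$ is within $O(4^{-\ell})$ of the exact Newton iterate. It is therefore within $2^{c-2\ell}$ of $w^*$ for a constant $c$. This step costs $\ell\log\ell+O(\ell)$.

Set $\ell_0=L+O(1)$ and $\ell_{i+1}=\lceil(\ell_i+c)/2\rceil$, stopping at a constant. Gradient descent reaches that constant accuracy at constant cost. We then take the Newton steps in reverse order of $i$. Since $\sum_{i\ge1}\ell_i\le L+O(\log L)$, the total cost is $L\log L+O(L)$. Memory is bounded as in Theorem 7. ■

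**Proof of Theorem 10** We may assume at most $L^2$ epochs. Put
$$k=\lfloor L/4\rfloor,\qquad\zeta=2^{-k},\qquad M=\Big\lfloor\frac L{4\log p}\Big\rfloor,\qquad q=\Big\lfloor\frac{p-1}{M+1}\Big\rfloor .$$
The weights consist of nodes $w_0,\dots,w_M\in\mathbb R^q$ and one extra weight $v$. All labels are $+1$. Let $O_1,\dots,O_M$ be independent Haar matrices in $SO(q)$.

Half of the rows are divided equally among links $M,\dots,1$, stored in that order. A row of link $j$ draws uniform indices $i,l$ and uniform signs $\sigma,\sigma'$. It has value $\sigma$ at coordinate $i$ of node $j$, and $\sigma'$ at coordinate $l$ of node $j-1$. It is *marked* with probability $(1-\sigma\sigma'(O_j)_{il})/2$. Its extra feature is $1-\zeta$ if it is marked and 1 otherwise.

For $b<k$, both values of the extra feature round to 1, so the rounded row does not depend on $O_j$.

A quarter of the rows have the single value $\zeta/100$, at the first coordinate of node 0. The last quarter have a single value $\tau$, at the extra feature.

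Let $F^\circ$ be the quadratic obtained from $F$ by omitting the terms of unmarked link rows and dropping the positive parts. Given the matrices, the expectation of $2F^\circ$ is
$$\frac{(1-(1-\zeta)v)^2+(1-\tau v)^2+(1-\zeta w_{0,1}/100)^2}4+\frac{v^2+\sum_j\|w_j\|^2}{32}$$
$$+\frac1{4M}\sum_{j=1}^M\Big(\frac{\|w_j\|^2+\|w_{j-1}\|^2}q-\frac{2w_j^TO_jw_{j-1}}{q^2}\Big).$$
Its derivative in $v$ at $v=1+\zeta/2$ is positive for $\tau=0$ and negative for $\tau=1/2$. Choose $\tau\in(0,1/2)$ so that it vanishes. This choice does not depend on the matrices.

As in Lemma 5, the minimizer $w^\circ$ has $w_j^\circ=\gamma_j\xi_j$ with $\gamma_j\ge0$. The normal equations for $\gamma$ have diagonal entries at most 1. Hence $\gamma_0\ge\zeta/400$ and $\gamma_j\ge\gamma_{j-1}/(4Mq^2)\ge\gamma_{j-1}/p^2$, which gives
$$\gamma_M\ge2^{-3L/4}/400 .$$

By strong convexity, the node part of $w^\circ$ has norm at most $32\zeta/400$. So $1-x^Tw^\circ<-\zeta/3$ on unmarked link rows, and $1-x^Tw^\circ>\zeta/3$ on all other rows.

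For some $n=\mathrm{poly}(p,2^L)$, with probability at least $0.95$, the minimizer of the sampled $F^\circ$ is within $2^{-L}$ of $w^\circ$. The residuals then keep their signs, so $F=F^\circ$ near that minimizer. By convexity it is $w^*$.

A successful output is thus within $9\cdot2^{-L}$ of $w^\circ$, which is less than $\gamma_M/\sqrt2$. The simulation in Lemma 5 now shows that node $M$ is reached with probability at least $1/2$. This takes $M$ epochs of precision at least $k$, so the cost is at least $Mk=\Omega(L^2/\log p)$. ■
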